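# The value of prior knowledge in cluster rerandomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster rerandomization can use prior knowledge of the outcome, through weights or tiers, to decide which imbalances to penalize. We bound what any such use of knowledge can achieve. Our setting is the design-based limit with many clusters, $K\ge2$ covariates, and the unadjusted Hajek or Horvitz–Thompson estimator. An adviser who knows all potential outcomes selects one of $J$ criteria for the covariate mean differences, each with acceptance rate at least $\alpha$. We show that the worst-case variance is at least that of the ordinary Mahalanobis criterion with acceptance rate $\alpha/J$. Thus one bit of knowledge is worth at most one doubling of the number of draws. The same holds for even convex losses of polynomial growth, and for the 95% quantile range with $J$ replaced by $8.2(K+1)J$. We determine the minimax value of the part of the variance due to the covariates within a factor $1+O(K^{-1}\log K)$, uniformly in $\alpha$ and $J$. Letting $K\to\infty$ after the number of clusters, we find the exact minimax limits of the variance and of every symmetric quantile range. Criteria with two tiers, the first being a single prognostic score, attain all these limits.

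**Key words**: Blaschke–Santaló inequality; constrained randomization; covariate balance; minimax design; mutual information

## 1. Introduction

When whole clinics, schools or villages are randomized, chance differences between the arms can be substantial. Rerandomization redraws the assignment until a balance criterion is met (Morgan and Rubin, 2012; Li et al., 2018). Its cost is measured by the acceptance rate $\alpha$: it takes $1/\alpha$ draws on average and leaves a fraction $\alpha$ of the assignments for inference.

Lu et al. (2023) derived the design-based asymptotic theory of cluster rerandomization and used it to study prior knowledge of covariate importance. For orthogonalized covariates and small $\alpha$, they showed that an optimally weighted Euclidean distance improves on both the Mahalanobis distance and the tiers of Morgan and Rubin (2015). Liu et al. (2025) went further and found the best criterion for a given prior distribution of the regression coefficients. Schindl and Branson (2024) compared quadratic criteria in the absence of outcome information, and Han and Deng (2026) learned a criterion from a subsample in factorial experiments. Cytrynbaum (2026) proved lower bounds for outcome-independent designs over nonparametric classes. Each of these works takes the designer's knowledge as given. We know of no result that bounds the gain over all forms of prior knowledge, or identifies the most useful form.

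We address both questions by limiting only the amount of knowledge. Theorem 1 gives an exchange rate between information and draws, valid for every $K\ge2$ and every acceptance rate. Theorem 2 determines, within $O(\log K)$ bits, how much advice is needed to guarantee a given variance. Theorem 3 extends the lower bound to convex losses and quantile ranges, which the variance does not determine because the limit laws are not normal. Theorem 4 gives the exact minimax limits as $K\to\infty$. It shows that importance weights can be far from the best use of information. For $\alpha=0.001$ and $K\to\infty$, exact knowledge of the importance of every orthogonal covariate removes a vanishing share of the explained variance, on average over coefficient directions. One well-chosen bit per covariate removes about three quarters of it in every direction.

Our main tools are a comparison of Gaussian quadratic forms with given trace and determinant, which refines an inequality of Okamoto (1960), and the randomized Blaschke–Santaló inequality of Cordero-Erausquin et al. (2015). Mathematically, the lower bounds say that the inner product of two independent, widely spread vectors cannot be too concentrated. Related statements occur in convex geometry (Lutwak and Zhang, 1997; Lutwak et al., 2004) and communication complexity (Chakrabarti and Regev, 2012; Vidick, 2012).

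Throughout, $K\ge2$ and $0<\alpha<1$ unless stated otherwise, and logarithms are natural. We write $\sigma$ for the uniform distribution on the unit sphere of $\mathbb R^K$ and $\gamma$ for the density of $\eta\sim\mathcal N(0,I_K)$. The variable $\epsilon$ is standard normal and independent of everything else. All proofs are in the appendix.

## 2. Notation and review for cluster rerandomization

A finite population of $N$ units is divided into $M$ clusters, and a simple random sample of clusters is treated. The potential outcomes are fixed, and $\tau$ is the average treatment effect over units. The Hajek estimator contrasts the unit-level outcome means of the two arms. The Horvitz–Thompson estimator contrasts their averages of the scaled cluster totals $(M/N)\sum_jY_{ij}$.

Let $\hat\tau$ be either estimator. Let $\hat\tau_\star$ be the same contrast of $K$ centered covariates, measured on individuals in the first case and on clusters in the second. Under their Conditions 1–5, Lu et al. (2023, Proposition 1) proved that, as $M\to\infty$,

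$$
M^{1/2}\begin{pmatrix}\hat\tau-\tau\\ \hat\tau_\star\end{pmatrix}\to
\mathcal N\left\{0,\begin{pmatrix}V_{\tau\tau}&V_{\tau\star}\\V_{\star\tau}&V_{\star\star}\end{pmatrix}\right\}
\tag{1}
$$

in distribution, with $V_{\tau\tau}>0$ and $V_{\star\star}$ nonsingular. We assume (1) throughout. Define $R\in[0,1]$ and a unit vector $\mu$ by

$$R\mu=V_{\tau\tau}^{-1/2}V_{\star\star}^{-1/2}V_{\star\tau}.$$

Thus $R^2$ is the share of variance explained by the covariates, and $\mu$ is the direction of the standardized regression coefficients. Every pair $(R,\mu)$ can occur; see Section A.1.

A *criterion* is an even, almost everywhere continuous function $\phi:\mathbb R^K\to[0,1]$. A draw is accepted with probability $\phi(M^{1/2}V_{\star\star}^{-1/2}\hat\tau_\star)$. Let $\Phi_\alpha$ be the set of criteria with acceptance rate $E\phi(\eta)\ge\alpha$, and let $\eta_\phi$ have density proportional to $\phi\gamma$. By (1) and the continuous mapping theorem, $(M/V_{\tau\tau})^{1/2}(\hat\tau-\tau)$ converges under rerandomization to

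$$T(\phi,\mu)=(1-R^2)^{1/2}\epsilon+R\mu^\top\eta_\phi .$$

Its variance is $1-R^2+R^2v(\phi,\mu)$, where $v(\phi,\mu)=E(\mu^\top\eta_\phi)^2$ is the *variance factor*. All our results concern these limit laws.

The Mahalanobis criterion is the indicator of a centered ball of probability $\alpha$. Under it, the law of $\mu^\top\eta_\phi$ does not depend on $\mu$. We write $L_{K,\alpha}$ for a variable with this law and $v_K(\alpha)$ for its variance. We use the same notation for $K=1$ and for $\alpha=1$, and set $L_{1,0}=0$.

## 3. Cluster rerandomization with limited prior knowledge

### 3.1. Design

A *menu* is a list $\phi_1,\ldots,\phi_J\in\Phi_\alpha$ prepared without reference to the outcomes. An adviser selects one entry before any assignment is drawn, and so supplies $\log_2J$ bits. For example, sorting the covariates into three tiers, with thresholds determined by the sorting, is a choice from a menu with $J\le3^K$. We allow the adviser to know every potential outcome. The smallest variance factor that can be guaranteed is

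$$v^*(J)=\inf_{\phi_1,\ldots,\phi_J\in\Phi_\alpha}\ \sup_{\|\mu\|=1}\ \min_{j\le J}v(\phi_j,\mu).$$

More generally, knowledge may be a random signal $S$, such as data from an earlier study. We then take $\mu\sim\sigma$ and measure $S$ by its mutual information with $\mu$.

### 3.2. A lower bound on the asymptotic variance

**Theorem 1.** *Let $\mu\sim\sigma$, let $S$ have mutual information $\mathcal I<\infty$ with $\mu$, and let $\phi_S\in\Phi_\alpha$ depend measurably on $S$. Then*

$$E\,v(\phi_S,\mu)\ge e^{-2\mathcal I/K}v_K(\alpha)\ge v_K(\alpha e^{-\mathcal I}).$$

*In particular, for every integer $J\ge1$,*

$$v^*(J)\ge J^{-2/K}v_K(\alpha)\ge v_K(\alpha/J).$$

A designer who ignores the adviser and makes $J$ times as many draws therefore does at least as well, both in the worst case and on average over directions. Halving the variance factor of the Mahalanobis criterion requires at least $K/2$ bits.

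Theorem 3 of Lu et al. (2023) expresses the variance factor of a quadratic criterion with matrix $A$, relative to the Mahalanobis criterion and as $\alpha\to0$, by a constant $\nu(A)$. By Theorem 1, for any $J$ matrices there is a direction in which all of these constants are at least $J^{-2/K}$. Theorem 1 itself needs neither a quadratic criterion nor a small $\alpha$.

### 3.3. A nearly minimax menu

For a nonzero positive semidefinite matrix $C$, define

$$\Lambda(C)=E(\eta^\top C\eta\mid\eta^\top C\eta\le a),\qquad\text{where }\operatorname{pr}(\eta^\top C\eta\le a)=\alpha .$$

For a unit vector $u$ and $0<\rho\le1$, let

$$C_\rho(u)=(1-\rho)uu^\top+\rho I_K/K .$$

This form combines the Mahalanobis distance with the squared imbalance of one prognostic score, whose standardized coefficients are $u$. For real $J\ge1$, let $\rho_J\in(0,1]$ be the unique solution of

$$\det\{KC_\rho(u)\}=\{K-(K-1)\rho\}\rho^{K-1}=J^{-2}.\tag{2}$$

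Put $W(J)=\Lambda\{C_{\rho_J}(u)\}$, which does not depend on $u$. For $J<1$, put $W(J)=v_K(\alpha)$. The next result shows that these forms are extremal.

**Proposition 1.** *Every positive definite $C$ with trace one satisfies $\Lambda(C)\ge W\{\det(KC)^{-1/2}\}$. For $J\ge1$, the function $W(J)$ is non-increasing, $J^{2/K}W(J)$ is non-decreasing, and*

$$W(J)\ge(1-\rho_J)v_1(\alpha)+\rho_Jv_K(\alpha).$$

**Theorem 2.** *Let $\kappa_K=6K^2\log(2K)$. For every $K\ge2$, $0<\alpha<1$ and integer $J\ge1$,*

$$W(J)\le v^*(J)\le W(J/\kappa_K)\le\kappa_K^{2/K}\,W(J).$$

*The guarantee $W(J/\kappa_K)$ is achieved by a menu of criteria $1\{\eta^\top C_\rho(u_j)\eta\le a\}$ with common $\rho$ and $a$.*

Since $\kappa_K^{2/K}=1+O(K^{-1}\log K)$, Theorem 2 identifies the minimax variance factor with a relative error that vanishes as $K$ grows, uniformly in $\alpha$ and $J$. Up to $\log_2\kappa_K$ bits, the best question to ask the adviser is which of a list of prognostic scores is closest to the truth.

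## 4. Convex losses and quantile ranges

### 4.1. Lower bounds for a fixed number of covariates

For $0<s<1$, let $q_s(T)$ be the smallest $t$ with $\operatorname{pr}(|T|\le t)\ge s$. This is the half-length of the symmetric quantile range of level $s$. For a given $R$, define

$$q_s^*(J)=\inf_{\phi_1,\ldots,\phi_J\in\Phi_\alpha}\ \sup_{\|\mu\|=1}\ \min_{j\le J}q_s\{T(\phi_j,\mu)\},$$

and put $T_r=(1-R^2)^{1/2}\epsilon+RrL_{K,\alpha}$.

**Theorem 3.** *Let $K\ge2$, $0<\alpha<1$, $J\ge1$ and $0\le R\le1$.*

*(i) For every menu of size $J$ and every even convex function $\ell$ of at most polynomial growth,*

$$\sup_{\|\mu\|=1}\min_{j\le J}E\,\ell\{T(\phi_j,\mu)\}\ge E\,\ell(T_r),\qquad r=J^{-1/K}.$$

*(ii) For $0<s<1$ and $c_s=s^{-1-2/(1-s)}$,*

$$q_s^*(J)\ge q_s(T_r),\qquad r=\{c_s(K+1)J\}^{-1/K}.$$

*In each case, the right-hand side is at least its counterpart under the Mahalanobis criterion with acceptance rate $\alpha r^K$.*

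The exchange rate of Theorem 1 thus holds unchanged for convex losses. For quantile ranges it holds up to $\log_2\{c_s(K+1)\}$ bits, and $c_{0.95}<8.2$.

### 4.2. Exact limits with many covariates

**Theorem 4.** *Let $K\to\infty$, with $\alpha=\alpha_K$ and $J=J_K$ satisfying*

$$\alpha_K\to\alpha_0\in[0,1),\qquad \alpha_K^{2/K}\to v_0e^{1-v_0},\qquad J_K^{-2/K}\to\rho_0,$$

*where $v_0,\rho_0\in[0,1]$. Then*

$$v^*(J_K)\to(1-\rho_0)v_1(\alpha_0)+\rho_0v_0 .$$

*For every fixed $R\in[0,1]$ and $s\in(0,1)$, we also have $q_s^*(J_K)\to q_s(T_\infty)$, where*

$$T_\infty=(1-R^2+R^2\rho_0v_0)^{1/2}\epsilon+R(1-\rho_0)^{1/2}L_{1,\alpha_0}.$$

*A single sequence of menus, depending on neither $R$ nor $s$, attains all these limits. Each of its criteria has two tiers: one score and its orthogonal complement.*

For a fixed acceptance rate, $v_0=1$. With $b$ bits per covariate, $\rho_0=4^{-b}$, which is the Gaussian distortion-rate function (Cover and Thomas, 2006). The best possible guarantee then equals that of rerandomizing on a single covariate with squared correlation $R^2(1-4^{-b})$.

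*Remark 1.* The lower bounds are not caused by a few exceptional directions. If the supremum is restricted to a set $A$ with $\sigma(A)>0$, the proofs of the lower bounds in Theorems 2 and 3 apply with $J$ replaced by $J/\sigma(A)$.

*Remark 2.* The limit in $K$ is taken after the limit in $M$, and we make no claim about $K$ comparable to $M$. Our results concern unadjusted estimators. After cluster-level regression on all the design covariates, the choice of quadratic criterion has no first-order effect (Lu et al., 2023).

## 5. Examples

### 5.1. Comparison with importance weights and tiers

For orthogonal covariates, the importance of covariate $k$ is $R^2\mu_k^2$. The optimal weighted Euclidean criterion of Lu et al. (2023) thresholds $\sum_k\mu_k^2\eta_k^2$. Like any tiers based on importance, it depends on $\mu$ only through the squares $\mu_k^2$. Exact squares carry infinite information, so Theorem 1 does not apply, but Proposition 1 does.

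**Corollary 1.** *Suppose that the criterion in $\Phi_\alpha$ is chosen as a measurable function of $(\mu_1^2,\ldots,\mu_K^2)$. Its worst-case variance factor is at least $v_K(\alpha)$. Its average variance factor over $\mu\sim\sigma$ is at least*

$$\max\left[0.28\,v_K(\alpha),\ 1-\left\{\frac{12\log(1/\alpha)}{K+2}\right\}^{1/2}\right].$$

For fixed $\alpha$, this bound tends to one as $K\to\infty$. In contrast, Theorem 4 gives $v^*(2^K)\to1/4+3v_1(\alpha)/4$, and $v_1(0.001)<10^{-6}$.

### 5.2. Pilot studies

**Corollary 2.** *Let $\mu\sim\sigma$ and $R<1$. Suppose that a pilot study observes $c_i$ and $Y_i=R\mu^\top c_i+(1-R^2)^{1/2}e_i$ for $m$ clusters, where $Ec_ic_i^\top=I_K$, $e_i\sim\mathcal N(0,1)$, and $\mu$ and all the $c_i$ and $e_i$ are independent. Any criterion in $\Phi_\alpha$ chosen from the pilot data has average variance factor at least*

$$(1-R^2)^{m/K}v_K(\alpha)\ge v_K\{\alpha(1-R^2)^{m/2}\}.$$

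In this model with $R^2=1/2$, a pilot of ten clusters improves the design by no more than making 32 times as many Mahalanobis draws.

### 5.3. Two covariates

**Proposition 2.** *If $K=2$, $J\ge2$ and $\theta=\pi/(2J)$, then $v^*(J)=\Lambda\{\operatorname{diag}(\cos^2\theta,\sin^2\theta)\}$.*

In particular, the first bit brings no worst-case gain. As $\alpha\to0$, Theorem 3 of Lu et al. (2023) gives $v^*(J)\sim(\alpha/2)\sin(\pi/J)$ and $W(J)\sim\alpha/(2J)$. Some gap between $v^*$ and $W$ is therefore unavoidable. We have not determined the smallest possible $\kappa_K$.

## A. Proofs

### A.1. Regularity conditions and preliminary results

The conditions of Lu et al. (2023) enter only through (1). They require a limiting treated fraction in $(0,1)$, convergent and nondegenerate cluster-level second moments, and squared contributions of size $o(M)$ from single clusters.

To realize a given $(R,\mu)$, let $c_i$ be the standardized cluster-level covariates, or the standardized scaled totals in the Hajek case. Take $w_i$ with finite-population mean zero and variance one, uncorrelated with $c_i$, and with $\max_iw_i^2=o(M)$. Set both scaled potential-outcome totals of cluster $i$ equal to $R\mu^\top c_i+(1-R^2)^{1/2}w_i$.

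The lower bounds use one property of $\phi\in\Phi_\alpha$: the density of $\eta_\phi$ is at most $\gamma/\alpha$. Write $\Sigma_\phi=E\eta_\phi\eta_\phi^\top$. The first lemma is the Neyman–Pearson argument behind Theorem 3 of Liu et al. (2025).

**Lemma 1.** *For nonzero positive semidefinite $C$,*

$$\Lambda(C)=\min_{\phi\in\Phi_\alpha}\operatorname{tr}(C\Sigma_\phi)=\max_t\{t-\alpha^{-1}E(t-\eta^\top C\eta)_+\}.$$

*Proof.* For every $\phi$ and $t$,

$$\operatorname{tr}(C\Sigma_\phi)\ge t-E(t-\eta_\phi^\top C\eta_\phi)_+\ge t-\alpha^{-1}E(t-\eta^\top C\eta)_+ .$$

Both inequalities are equalities when $t$ is the $\alpha$ quantile of $\eta^\top C\eta$ and $\phi=1\{\eta^\top C\eta\le t\}$. ∎

Since $0\le\Sigma_\phi\le I_K/\alpha$, the function $\Lambda$ is continuous. It is also concave and positively homogeneous, with $\Lambda(I_K/K)=v_K(\alpha)$ and $\Lambda(uu^\top)=v_1(\alpha)$.

The second lemma is the maximum-entropy property of the normal distribution, transferred to the sphere. We write KL for the Kullback–Leibler divergence.

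**Lemma 2.** *If a distribution $\pi$ on the sphere has second-moment matrix $C$, then $\det(KC)\ge\exp\{-2\,\mathrm{KL}(\pi\,\|\,\sigma)\}$. In particular, $\det(KC)\ge\sigma(A)^2$ when $\pi$ is uniform on a set $A$ of positive measure.*

*Proof.* Assume the divergence is finite, so that $C$ is nonsingular. Let $X$ be the product of $\mu\sim\pi$ and an independent $\chi_K$ radius. Its divergence from $\mathcal N(0,I_K)$ is $\mathrm{KL}(\pi\,\|\,\sigma)$, and $E\|X\|^2=E\{X^\top(KC)^{-1}X\}=K$. Its divergence from $\mathcal N(0,KC)$ is therefore $\mathrm{KL}(\pi\,\|\,\sigma)+\frac12\log\det(KC)$, which must be nonnegative. ∎

**Lemma 3.** *(i) For $0<r\le1$, $|L_{K,\alpha r^K}|$ is stochastically no larger than $r|L_{K,\alpha}|$.*

*(ii) If $\alpha_K\in(0,1]$ and $\alpha_K^{2/K}\to v_0e^{1-v_0}$ with $v_0\in[0,1]$, then $L_{K,\alpha_K}\to\mathcal N(0,v_0)$ in distribution and $v_K(\alpha_K)\to v_0$.*

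*Proof.* Let $F_K$ be the $\chi_K^2$ distribution function. Then $L_{K,\alpha}$ has the law of $\{F_K^{-1}(\alpha U)\}^{1/2}\mu_1$, where $U$ is uniform on $(0,1)$ and $\mu\sim\sigma$ is independent of $U$. Rescaling the normal integral over a ball gives $F_K(r^2x)\ge r^KF_K(x)$. Hence $F_K^{-1}(r^Kp)\le r^2F_K^{-1}(p)$, which proves (i).

By Cramér's theorem, $F_K(Kx)^{2/K}\to xe^{1-x}$ for $0<x\le1$, and this limit is strictly increasing in $x$. Also, $F_K^{-1}(\alpha_KU)/K\le F_K^{-1}(U)/K$, and the latter tends to one almost surely and is bounded in $L^2$. So $F_K^{-1}(\alpha_KU)/K\to v_0$ almost surely and in mean. Part (ii) follows because $K^{1/2}\mu_1$ has variance one and is asymptotically standard normal. ∎

### A.2. Proof of Proposition 1

We vary a few weights at a time, as Székely and Bakirov (2003) did for a different extremal problem. We parametrize the weights by their elementary symmetric polynomials; see Sra (2015) for other uses of this device.

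Let $c_1\ge\cdots\ge c_K>0$ and $Q=\sum_kc_k\eta_k^2$. The continuous function $g(t)=E(t-Q)_+$ has Laplace transform

$$\int_0^\infty e^{-zt}g(t)\,dt=z^{-2}\prod_{k=1}^K(1+2c_kz)^{-1/2}\qquad(z>0).\tag{3}$$

By Lemma 1, a pointwise increase of $g$ cannot increase $\Lambda$, and a pointwise decrease cannot decrease it. We consider two moves, indexed by $\delta\ge0$. Let $P_\delta(z)$ be the product of $1+2c_kz$ over the moved weights, and let $B(z)$ be the product of $(1+2c_kz)^{-1/2}$ over the others. As long as the moved weights are positive, $P_\delta^{-3/2}B$ is the Laplace transform of a sum of independent gamma variables.

*Two weights.* Increase their sum by $\delta$ and keep their product fixed. The weights remain positive, and $P_\delta=P_0+2\delta z$. The transform (3) changes by

$$-z^{-1}\int_0^\delta P_x(z)^{-3/2}B(z)\,dx .$$

This is minus the transform of a nonnegative function. By uniqueness of Laplace transforms, $g$ does not increase at any point. So $\Lambda$ does not decrease.

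*Three weights.* Suppose that $c_2>c_K$. Replace $c_1,c_2,c_K$ by the roots of

$$(y-c_1)(y-c_2)(y-c_K)-\delta y .$$

For all small $\delta>0$, this cubic is negative at $0$, positive at $(c_K+c_2)/2$, negative at $c_2$, and positive for large $y$. Its three roots are therefore positive. Their sum and product are unchanged, their sum of squares increases by $2\delta$, and $P_\delta=P_0-4\delta z^2$. The transform (3) changes by

$$2\int_0^\delta P_x(z)^{-3/2}B(z)\,dx ,$$

which is the transform of a nonnegative measure. Thus $g$ does not decrease at any point. So $\Lambda$ does not increase.

The positive weight vectors with sum one and a given product form a compact set. Among the minimizers of $\Lambda$ on this set, choose one with the largest sum of squares. The three-weight move shows that it has $c_2=\cdots=c_K$. It is therefore the spectrum of some $C_\rho(u)$, and (2) gives the first assertion.

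The function $\rho\mapsto\Lambda\{C_\rho(u)\}$ is concave on $[0,1]$, with endpoint values $v_1(\alpha)$ and $v_K(\alpha)$. This gives the linear lower bound. Using the Mahalanobis criterion in Lemma 1 shows that the function never exceeds $v_K(\alpha)$. Being concave and maximal at $\rho=1$, it is non-decreasing. Since $\rho_J$ decreases in $J$, the function $W$ is non-increasing.

Finally, $KJ^{2/K}C_{\rho_J}(u)$ has determinant one and eigenvalues $b^{1-K},b,\ldots,b$, where $b^K=\rho_J/\{K-(K-1)\rho_J\}$. Here $b\le1$, and $b$ decreases in $J$. To pass from $b$ to $b'<b$, multiply each small eigenvalue in turn by $b'/b$, each time multiplying the large one by $b/b'$. Each step is a two-weight move. Hence $J^{2/K}W(J)$ is non-decreasing. ∎

In particular, every positive definite $C$ with trace one satisfies

$$\Lambda(C)\ge\det(KC)^{1/K}v_K(\alpha).\tag{4}$$

This weaker bound also follows from Okamoto (1960).

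### A.3. Proof of Theorem 1

Let $\pi_S$ be the conditional law of $\mu$ given $S$, with second-moment matrix $C_S$. Lemma 1, inequality (4) and Lemma 2 give

$$E\{v(\phi_S,\mu)\mid S\}=\operatorname{tr}(C_S\Sigma_{\phi_S})\ge v_K(\alpha)\exp\{-2\,\mathrm{KL}(\pi_S\,\|\,\sigma)/K\}.$$

The mean of the divergence is $\mathcal I$, so Jensen's inequality proves the first bound. Lemma 3(i) proves the second.

For a menu, let $S$ be the smallest index minimizing $v(\phi_j,\mu)$. Then $\mathcal I\le\log J$, and the supremum over $\mu$ is at least the average. ∎

### A.4. Proof of Theorem 2

Let $d(u,\mu)=\arccos|u^\top\mu|$, the angular distance between lines. The next lemma uses the random covering method of Rogers (1963).

**Lemma 4.** *For $0<\theta\le\pi/2$, there is a set of at most $3.5K^{3/2}\log(2K)/\sin^{K-1}\theta$ unit vectors such that every unit vector is within distance $\theta$ of one of them.*

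*Proof.* A ball of radius $\theta$ for $d$ has measure $\omega(\theta)=c\int_0^\theta\sin^{K-2}x\,dx$, where $c$ is a normalizing constant. For $\mu\sim\sigma$,

$$\frac{c}{K-1}=E|\mu_1|=\frac{E|\eta_1|}{E\|\eta\|}\ge\Big(\frac2{\pi K}\Big)^{1/2}.$$

Inserting $\cos x$ in the integrand shows that $\omega=\omega(\theta)$ is at least $\{2/(\pi K)\}^{1/2}\sin^{K-1}\theta$. Concavity of the sine gives $\omega(\lambda\theta)\ge\lambda^{K-1}\omega$ for $0\le\lambda\le1$.

Take a maximal set of points with pairwise distances above $\theta/K$. It has at most $(2K)^{K-1}/\omega$ points, and every unit vector is within $\theta/K$ of one of them. Draw $n=\lceil e(K-1)\log(2K)/\omega\rceil$ independent centers from $\sigma$. A given point is farther than $(1-1/K)\theta$ from every center with probability at most $e^{-n\omega/e}\le(2K)^{1-K}$. Some realization therefore misses at most $1/\omega$ points of the maximal set. Adding these points as centers gives a covering of radius $\theta$ and size at most

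$$\{e(K-1)\log(2K)+2\}/\omega\le eK\log(2K)/\omega .$$

The lemma follows because $e(\pi/2)^{1/2}<3.5$. ∎

*Lower bound.* Suppose a menu guarantees the variance factor $v$. One of its criteria, $\phi$, satisfies $v(\phi,\mu)\le v$ on a set $A$ with $\sigma(A)\ge1/J$. Let $C$ be the second-moment matrix of the uniform law on $A$. Lemmas 1 and 2 and Proposition 1 give

$$v\ge\operatorname{tr}(C\Sigma_\phi)\ge\Lambda(C)\ge W\{\det(KC)^{-1/2}\}\ge W(J).$$

*Upper bound.* If $J\le\kappa_K$, use the Mahalanobis criterion. Otherwise, put $J'=J/\kappa_K$, $\rho=\rho_{J'}<1$ and $\sin^2\theta=(K-1)\rho/K$. By (2),

$$\sin^{K-1}\theta\ge e^{-1/2}\rho^{(K-1)/2}\ge(eK)^{-1/2}/J' .$$

Since $3.5e^{1/2}<6$, Lemma 4 provides a covering of radius $\theta$ with at most $J$ centers.

For a center $u$, let $\phi_u=1\{\eta^\top C_\rho(u)\eta\le a\}$ have acceptance rate $\alpha$. By symmetry, $\Sigma_{\phi_u}=\lambda_1uu^\top+\lambda_2(I_K-uu^\top)$. Lemma 1 says that $\phi_u$ minimizes $\operatorname{tr}\{C_\rho(u)\Sigma_\phi\}$. Comparing it with $\phi_{u'}$ for $u'\perp u$ gives $\lambda_1\le\lambda_2$. Therefore $d(u,\mu)\le\theta$ implies

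$$v(\phi_u,\mu)\le\lambda_1\cos^2\theta+\lambda_2\sin^2\theta=\operatorname{tr}\{C_\rho(u)\Sigma_{\phi_u}\}=\Lambda\{C_\rho(u)\}.\tag{5}$$

The right-hand side is $W(J')$.

The last inequality of the theorem follows from the monotonicity of $J^{2/K}W(J)$, applied between $\max(1,J/\kappa_K)$ and $J$. ∎

### A.5. Proof of Theorem 3

We use Theorem 4.2(i) of Cordero-Erausquin et al. (2015) in the following form. Let $X_1,\ldots,X_m$ be independent vectors in $\mathbb R^K$ with a bounded density $f$. Let $X_1^*,\ldots,X_m^*$ be independent with density $f^*$, the symmetric decreasing rearrangement of $f$. For every origin-symmetric convex body $D\subset\mathbb R^m$,

$$\int_{\|y\|\le1}\operatorname{pr}\{(y^\top X_i)_{i\le m}\in D\}\,dy\le\int_{\|y\|\le1}\operatorname{pr}\{(y^\top X_i^*)_{i\le m}\in D\}\,dy .\tag{6}$$

In their notation, $C$ is the polar of $D$, $r=0$, and $\nu$ is Lebesgue measure on the unit ball. Their normalization $f\le1$ is obtained by rescaling the $X_i$ and $D$ together.

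**Lemma 5.** *Let $\phi\in\Phi_\alpha$, and let $X_i$ and $L_i$ be independent copies of $\eta_\phi$ and $L_{K,\alpha}$. If the convex body $D\subset\mathbb R^m$ is invariant under coordinate sign changes, then*

$$\int\operatorname{pr}\{(\mu^\top X_i)_{i\le m}\in D\}\,d\sigma(\mu)\le\int_0^1\operatorname{pr}\{(rL_i)_{i\le m}\in D\}\,Kr^{K-1}dr .\tag{7}$$

*Proof.* Shrinking coordinates toward zero preserves membership in $D$. Hence the left side of (7) is at most the left side of (6) divided by the volume of the unit ball.

Since $f\le\gamma/\alpha$, we also have $f^*\le\gamma/\alpha$. Thus

$$\operatorname{pr}(\|X_i^*\|\le x)\le\min\{1,\operatorname{pr}(\|\eta\|\le x)/\alpha\}.$$

The right-hand side is the distribution function of the radius under the Mahalanobis criterion. Both laws are spherical, so each $X_i^*$ can be shrunk along its ray to a vector with the Mahalanobis law. This does not decrease the right side of (6). Polar coordinates now give (7). ∎

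*Proof of part (i).* We pass to the limit by the law of large numbers, as Cordero-Erausquin et al. did to recover the inequality of Lutwak and Zhang (1997). The function $\bar\ell(x)=E\,\ell\{(1-R^2)^{1/2}\epsilon+Rx\}$ is finite, even and convex. We may assume that it is not constant.

Let $c$ exceed the worst-case risk of the menu. Then $c>\bar\ell(0)$, and some criterion $\phi$ in the menu satisfies $E\bar\ell(\mu^\top\eta_\phi)<c$ on a set of measure at least $1/J$. Apply (7) with

$$D=\Big\{x\in\mathbb R^m:\ m^{-1}\sum_{i=1}^m\bar\ell(x_i)\le c\Big\}$$

and let $m\to\infty$. The lower limit of the left side is at least $1/J$. If $E\bar\ell(r_1L_{K,\alpha})>c$ for some $r_1<J^{-1/K}$, the upper limit of the right side would be at most $r_1^K<1/J$, a contradiction. By continuity, $E\bar\ell(J^{-1/K}L_{K,\alpha})\le c$. Letting $c$ decrease to the worst-case risk proves (i).

*Proof of part (ii).* We may assume $R>0$. Let $t>0$ be the worst-case half-length of a menu, and put

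$$\psi(x)=\operatorname{pr}\{|(1-R^2)^{1/2}\epsilon+Rx|\le t\}.\tag{8}$$

Marginals of log-concave functions are log-concave (Prékopa, 1973). So $\psi$ and the density $f_L$ of $L=L_{K,\alpha}$ are even and log-concave. Write $\psi(x)/\psi(0)=\operatorname{pr}(U\ge|x|)$ for a positive variable $U$ independent of everything else, and define

$$H(r)=\operatorname{pr}(U\ge r|L|)=\operatorname{pr}(|T_r|\le t)/\psi(0).$$

This function is continuous, positive and non-increasing, with $H(0)=1$ and limit zero at infinity.

Some criterion in the menu satisfies $E\psi(\mu^\top\eta_\phi)\ge s$ on a set of measure at least $1/J$. In particular, $s\le\psi(0)$. Fix $p<1$ with $s\le p\le s/\psi(0)$. Apply (7) to $D=\prod_i[-U_i,U_i]$ and average over independent copies $U_i$ of $U$. For every integer $m\ge1$, this gives

$$p^m/J\le\int_0^\infty H(r)^mKr^{K-1}dr .\tag{9}$$

Choose $r_0$ with $H(r_0)=p$. We will bound $H$ by a power of $r$ and then choose $m$.

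A non-increasing log-concave function composed with the exponential is log-concave. Prékopa's theorem, applied to

$$H(e^x)=\frac{2}{\psi(0)}\int_{-\infty}^\infty\psi(e^{x+w})f_L(e^w)e^w\,dw ,$$

shows that $\log H(e^x)$ is concave in $x$. Let $-\beta$ be its right derivative at $\log r_0$. We claim that

$$\beta\ge(1-p)/2 .\tag{10}$$

The survival functions of $U$ and $|L|$ are log-concave and equal one at zero. Each therefore satisfies $\bar F(\lambda x)\le\bar F(x)^\lambda$ for $\lambda\ge1$. Put $a=\operatorname{pr}(U\ge r_0|L|\mid L)$ and $b=\operatorname{pr}(U<r_0|L|\mid U)$. Then

$$H(\lambda r_0)\le E(a^\lambda),\qquad 1-H(\lambda r_0)\ge E(b^{1/\lambda}),$$

with equality at $\lambda=1$. Taking right derivatives there, by Fatou's lemma, and using $-\log x\ge1-x$, we get

$$\beta p\ge E\{a(1-a)\},\qquad \beta p\ge E\{b(1-b)\}.$$

The variance of a function of two independent variables is at most the sum of its two expected conditional variances (Efron and Stein, 1981). Applied to $1\{U\ge r_0|L|\}$, this gives $p(1-p)\le2\beta p$, which is (10).

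By concavity, $H(r)\le\min\{1,(r/r_1)^{-\beta}\}$, where $r_1=r_0p^{1/\beta}$. With $m=\lceil(K+1)/\beta\rceil$, inequality (9) becomes

$$\frac{p^m}{J}\le r_1^K\Big(1+\frac{K}{m\beta-K}\Big)\le(K+1)r_0^Kp^{K/\beta}.$$

By (10), $m-K/\beta\le1+1/\beta\le1+2/(1-p)$. Since $c_p$ decreases in $p$,

$$r_0^K\ge\frac1{c_p(K+1)J}\ge\frac1{c_s(K+1)J}.$$

Thus $H(r)\ge p$ for the value of $r$ in the theorem. Taking the supremum over the allowed $p$ gives $\operatorname{pr}(|T_r|\le t)\ge s$, which proves (ii).

The final assertion follows from Lemma 3(i), because $\bar\ell(x)$ and $-\psi(x)$ are non-decreasing in $|x|$. ∎

### A.6. Proof of Theorem 4

For fixed $t>0$, let

$$G_\alpha(\lambda)=\operatorname{pr}\{|(1-\lambda)^{1/2}\epsilon+\lambda^{1/2}L_{1,\alpha}|\le t\}\qquad(0\le\lambda\le1).$$

For $\alpha>0$, this function is jointly continuous, and it is non-decreasing in $\lambda$ by Proposition 2(ii) of Lu et al. (2023). Every limit law below is supported on an interval or a point, so weak convergence implies convergence of $q_s$. Note also that $\alpha_0>0$ forces $v_0=1$.

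*Attainment.* Define $\theta_K$ by

$$\sin^{K-1}\theta_K=\min\{1,\ 3.5K^{3/2}\log(2K)/J_K\},$$

so that $\sin^2\theta_K\to\rho_0$. Lemma 4 gives a covering of radius $\theta_K$ with at most $J_K$ centers; one center suffices if $\theta_K=\pi/2$. For a center $u$, threshold $(u^\top\eta)^2$ at acceptance rate $\alpha_{[1]}=\max(\alpha_K,1/K)$, and threshold $\|\eta\|^2-(u^\top\eta)^2$ at rate $\alpha_{[2]}=\alpha_K/\alpha_{[1]}$. The overall rate is $\alpha_K$. If $d(u,\mu)=\vartheta$, then $\mu^\top\eta_\phi$ has the law of the independent sum

$$\cos\vartheta\,L_{1,\alpha_{[1]}}+\sin\vartheta\,L_{K-1,\alpha_{[2]}}.$$

We have $\alpha_{[1]}\to\alpha_0$ and $\alpha_K\le\alpha_{[2]}\le K\alpha_K$. So Lemma 3(ii) applies to $L_{K-1,\alpha_{[2]}}$ with the same $v_0$.

Take any sequence of directions and assign each to its nearest center. Every subsequence has a further subsequence along which $\sin^2\vartheta\to\rho'\le\rho_0$. Along it, the variance factor and the law of $T(\phi,\mu)$ converge to those in the theorem, with $\rho'$ in place of $\rho_0$. The limiting variance factor and half-lengths are non-decreasing in $\rho'$. This is immediate if $\alpha_0=0$. Otherwise it follows from $v_1(\alpha_0)\le1$ and the monotonicity of $G_{\alpha_0}$. This proves the upper bounds.

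*Lower bound for the variance.* By (2), $J^{-2}/K\le\rho_J^{K-1}\le J^{-2}$, so $\rho_{J_K}\to\rho_0$. The bound follows from Theorem 2, the linear bound in Proposition 1, and Lemma 3(ii).

*Lower bound for quantiles when $\alpha_0=0$.* In Theorem 3(ii), $r^2\to\rho_0$. By Lemma 3(ii), $T_r$ converges in distribution to $T_\infty$.

*Lower bound for quantiles when $\alpha_0>0$.* Let $\phi\in\Phi_{\alpha_K}$, and let $\mu$ be uniform on a set $A$ with $\sigma(A)\ge1/J_K$. Both $\phi$ and $A$ may vary with $K$. With $\psi$ as in (8), it suffices to show that

$$\limsup_{K\to\infty}E\psi(\mu^\top\eta_\phi)\le G_{\alpha_0}\{R^2(1-\rho_0)\}=\operatorname{pr}(|T_\infty|\le t).\tag{11}$$

Indeed, the right side is below $s$ when $t<q_s(T_\infty)$. A menu guaranteeing half-length $t$ would supply $\phi$ and $A$ with $E\psi(\mu^\top\eta_\phi)\ge s$.

For a fixed vector $y$ with $\|y\|\le1$, the density bound on $\eta_\phi$ makes $|y^\top\eta_\phi|$ stochastically no smaller than $\|y\|\,|L_{1,\alpha_K}|$. Hence

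$$\operatorname{pr}\{|(1-R^2\|y\|^2)^{1/2}\epsilon+Ry^\top\eta_\phi|\le t\}\le G_{\alpha_K}(R^2\|y\|^2).\tag{12}$$

If $\rho_0=0$, taking $y=\mu$ proves (11). Otherwise, fix $0<\rho'<\rho_0$. Let $n=\lfloor K^{1/2}\rfloor$, let $\Pi$ project onto the leading $n$ eigenvectors of $E\mu\mu^\top$, and put $\xi=\mu-\Pi\mu$. We show that $\xi$ is rarely short, and that on average the criterion has no effect on it.

Let $B$ be the set of all unit vectors with $\|\xi\|^2\le\rho'$. By symmetry, the uniform law on $B$ has second-moment matrix $b_1\Pi+b_2(I_K-\Pi)$, with $b_1\le1/n$ and $b_2\le\rho'/(K-n)$. Lemma 2 gives

$$\sigma(B)^2\le(K/n)^n\{K\rho'/(K-n)\}^{K-n}.$$

Therefore $\limsup\{J_K\sigma(B)\}^{2/K}\le\rho'/\rho_0<1$, and $\operatorname{pr}(\mu\in B)\le J_K\sigma(B)\to0$.

For fixed $\mu$ and standard normal $\eta$, define

$$\Delta_\mu(\eta)=\psi(\mu^\top\eta)-E\{\psi(\mu^\top\eta)\mid\Pi\eta\}.$$

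The correlation between functions of two jointly normal variables is at most the absolute correlation of the variables (Gebelein, 1941). Applying this conditionally on $\Pi\eta$ gives

$$E\{\Delta_\mu(\eta)\Delta_{\mu'}(\eta)\}\le|\xi^\top\xi'|/\rho'\qquad(\mu,\mu'\notin B).$$

Let $c_1\ge\cdots\ge c_K$ be the eigenvalues of $E\mu\mu^\top$. They sum to one, so an independent copy $\mu'$ of $\mu$ satisfies $E(\xi^\top\xi')^2=\sum_{k>n}c_k^2\le1/n$. Let $\bar\Delta$ be the average of $1\{\mu\notin B\}\Delta_\mu$ over $\mu$. It follows that $E\bar\Delta(\eta)^2\le n^{-1/2}/\rho'$, and hence

$$|E\bar\Delta(\eta_\phi)|\le\alpha_K^{-1}E|\bar\Delta(\eta)|\to0 .$$

Now evaluate the function $E\{\psi(\mu^\top\eta)\mid\Pi\eta\}$ at $\eta_\phi$. Its mean is the left side of (12) with $y=\Pi\mu$, and $\|\Pi\mu\|^2\le1-\rho'$ outside $B$. Consequently,

$$E\psi(\mu^\top\eta_\phi)\le\operatorname{pr}(\mu\in B)+E\bar\Delta(\eta_\phi)+G_{\alpha_K}\{R^2(1-\rho')\}.$$

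Letting $K\to\infty$ and then $\rho'\uparrow\rho_0$ proves (11). ∎

### A.7. Proof of Corollaries 1 and 2 and Proposition 2

*Proof of Corollary 1.* Changing the signs of the coordinates of $\mu$ does not change the criterion. By Lemma 1, the average of the variance factor over these signs is at least $\Lambda(C)$, where $C=\operatorname{diag}(\mu_1^2,\ldots,\mu_K^2)$. Equal squares give the worst-case bound.

For the average, apply (4). Since $\|\eta\|$ and $\eta/\|\eta\|$ are independent, Jensen's inequality gives

$$E\det(KC)^{1/K}=E\prod_{k=1}^K|\eta_k|^{2/K}\ge\exp(E\log\eta_1^2)>0.28 .$$

For the other bound, the inequality $x-\frac12\log(1+2x)\le x^2$ for $x\ge0$ gives

$$E\exp\{z(1-\eta^\top C\eta)\}\le\exp\{z^2\operatorname{tr}(C^2)\}\qquad(z>0).$$

By the density bound and Jensen's inequality, $z\{1-\Lambda(C)\}\le\log(1/\alpha)+z^2\operatorname{tr}(C^2)$. Optimizing over $z$ yields

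$$1-\Lambda(C)\le2\{\log(1/\alpha)\operatorname{tr}(C^2)\}^{1/2}.$$

Average over $\mu$, using $E\sum_k\mu_k^4=3/(K+2)$ and the concavity of the square root. ∎

*Proof of Corollary 2.* Each $Y_i$ has second moment one, so its differential entropy is at most $\frac12\log(2\pi e)$. Given $\mu$ and the covariates, the $Y_i$ are independent, each with entropy $\frac12\log\{2\pi e(1-R^2)\}$. The covariates are independent of $\mu$, so $\mathcal I\le-(m/2)\log(1-R^2)$. Apply Theorem 1 and Lemma 3(i). ∎

*Proof of Proposition 2.* Suppose a menu guarantees $v$. Each nonempty set $\{\mu:\mu^\top\Sigma_{\phi_j}\mu\le v\}$ is a closed ball for $d$, centered at an eigenvector of $\Sigma_{\phi_j}$. These sets cover the circle, so one has radius at least $\theta$. Averaging over the two directions at angles $\pm\theta$ from its center, and using Lemma 1, gives $v\ge\Lambda\{\operatorname{diag}(\cos^2\theta,\sin^2\theta)\}$.

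Conversely, $J$ equally spaced lines form a covering of radius $\theta$. Inequality (5) with $\rho=2\sin^2\theta\le1$ gives the matching upper bound. When $\rho=1$, (5) holds with equality. ∎
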